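# How many bags restore soundness, completeness, and convexity? Thresholds for multiple-instance classification of Gaussian bags

Claude

*Autonomous unpublished manuscript*

**Abstract** Doran and Ray showed that no optimization program for multiple-instance (MI) hyperplanes is sound, complete, and convex on every dataset, because the set of consistent hyperplanes can be disconnected. We ask how much data removes this obstruction. We study bags of a fixed size whose instances are independent standard Gaussian vectors in high dimension $d$, labeled without noise by a hyperplane with a fixed offset. The number of bags after which the consistent set becomes and stays connected has order exactly $d^{5/2}$. For convexity, the order is $d^3$. These are the thresholds for the existence of a program with all three properties, when solutions are mapped to hyperplanes continuously or affinely, respectively. At any prescribed sample size between $d^{2+\varepsilon}$ and $d^{5/2-\varepsilon}$, the consistent set is disconnected with high probability. Finally, for $d^2\le n\le e^d$ bags, hard-margin MI-SVM has more than one local optimum with probability of order $\min\{1,d^{5/2}/n\}$.

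**Keywords** Multiple-instance learning · Support vector machines · Random polytopes

## 1 Introduction

A tissue slide is malignant when at least one of its patches is, but a diagnosis seldom says which patch. Multiple-instance (MI) learning (Dietterich et al. 1997) models such data as *bags* of *instances*, with a bag labeled positive exactly when it contains a positive instance. A hyperplane that fits the data must select a positive *witness* in every positive bag, and different hyperplanes may select different witnesses.

Doran and Ray (2014) identified a consequence of this freedom. They call a program *sound* if its zero-loss solutions give only consistent hyperplanes, and *complete* if they give all of them. Using a two-bag dataset whose consistent hyperplanes form a disconnected set, they prove that no convex program always has both properties. Deciding whether a consistent hyperplane exists is also NP-complete (Diochnos et al. 2012). These are worst-case results. Work on random bags (Blum and Kalai 1998; Sabato and Tishby 2012) bounds the error of learned classifiers, but does not describe the shape of the consistent set.

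As bags accumulate, the consistent set shrinks toward the target. Does the tradeoff eventually disappear, and if so, when? We answer this question for linear classifiers and noiseless Gaussian bags of fixed size in dimension $d$. All consistent hyperplanes are close to the target once the number of bags is a large multiple of $d$. However, the consistent set becomes permanently connected only after order $d^{5/2}$ bags, and permanently convex only after order $d^3$ bags. The first threshold also governs the local optima of hard-margin MI-SVM (Andrews et al. 2003).

We know of no earlier bounds on these thresholds. The closest geometric result concerns the supervised analogue of the consistent set, which is always convex: Kabluchko (2021) showed that the zero cell of an isotropic Poisson hyperplane tessellation has order $d^{3/2}$ facets on average. Connectivity of other continuous random solution sets has been studied by methods of statistical physics, with the number of constraints proportional to the dimension (Annesi et al. 2023; Kent-Dobias 2024).

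## 2 Soundness, completeness, and convexity on random bags

**Definition 1 (Gaussian bags)** Fix $m\ge2$ and $b^*\in\mathbb R$. Bag $i=1,2,\dots$ consists of independent instances $x_{i1},\dots,x_{im}\sim N(0,I_d)$, and bags are independent. Write an instance as $x=(\xi,a)\in\mathbb R\times\mathbb R^{d-1}$, and call $t=\xi+b^*$ its *height*. The *top* of a bag is its highest instance. The label $Y_i$ is the sign of the height of the top.

By rotation invariance, this covers every target with a unit normal and offset $b^*$. The consistent set of the first $n$ bags is
$$\mathcal C_n=\{(w,b): Y_i\max_j(\langle w,x_{ij}\rangle+b)\ge1\text{ for all } i\le n\}.$$
It is a finite union of closed convex polyhedra, one for each choice of witnesses, so it is path-connected whenever it is connected.

In the framework of Doran and Ray, a convex program has a convex feasible region, a convex objective with a nonnegative convex loss, and a continuous map $\mu$ from solutions to hyperplanes. Let $\mathcal Z$ be its set of feasible zero-loss solutions. We apply their definitions one dataset at a time.

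**Definition 2 (Soundness and completeness on a dataset)** A program is *sound and complete* on the first $n$ bags if $\mu(\mathcal Z)=\mathcal C_n$.

**Proposition 1** *A sound, complete, and convex program exists on the first $n$ bags if and only if $\mathcal C_n$ is connected. One with affine $\mu$ exists if and only if $\mathcal C_n$ is convex.*

*Proof* Necessity is the argument of Doran and Ray: $\mathcal Z$ is convex, so its continuous images are connected and its affine images are convex. If $\mathcal C_n$ is convex, use it as the feasible region, with zero objective.

Suppose $\mathcal C_n$ is connected. Let $P_1,\dots,P_N$ be its nonempty polyhedra, with points $p_s\in P_s$ and nearest-point projections $\pi_s$. Take the feasible region $[0,2N-1]\times\mathbb R^{d+1}$ and zero objective. For $\tau\in[2s-2,2s-1]$, put $\mu(\tau,v)=p_s+|\sin\pi\tau|(\pi_s(v)-p_s)$. For $\tau\in[2s-1,2s]$, let $\mu$ follow a path in $\mathcal C_n$ from $p_s$ to $p_{s+1}$. Then $\mu$ is continuous with image $\mathcal C_n$. □

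The proposition concerns existence, not efficient construction. It reduces our question to the geometry of $\mathcal C_n$.

**Coordinates** For $z=(u,\beta)\in\mathbb R^{d-1}\times\mathbb R$, define
$$\ell_a(z)=\langle a,u\rangle+\beta,\qquad h_z(x)=t+\ell_a(z),\qquad \|z\|=\max\{|u|,|\beta|\}.$$
The target is $h_0$, and the hyperplanes with $w_1>0$ are the functions $\alpha h_z$ with $\alpha>0$. Let
$$D_n=\{z:Y_i\max_jh_z(x_{ij})>0\text{ for all } i\le n\}.$$
This open set almost surely contains $0$. Suppose every consistent hyperplane has $w_1>0$, as Lemma 1 will ensure. Then $\mathcal C_n$ is homeomorphic to $D_n\times[0,\infty)$, and convexity of $\mathcal C_n$ implies that of $D_n$.

We write $\mathrm{Box}(\rho)=\{z:\|z\|\le\rho\}$. The *width* of a set $A$ is $\omega(A)=\mathbb E\sup_{z\in A}\langle g,u\rangle$, where $g\sim N(0,I_{d-1})$.

**Conventions** The positive constants $c,C$ depend only on $m$ and $b^*$, and $d$ is sufficiently large. "With high probability" (w.h.p.) refers to $d\to\infty$. Heights are independent of the vectors $a$, and their density is at most $1$ everywhere and at least $c$ on $[-1,1]$.

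We use two standard facts (Vershynin 2018). An $L$-Lipschitz function of a standard Gaussian vector is within $sL$ of its mean except with probability $2e^{-cs^2}$. An $N\times d$ standard Gaussian matrix has squared operator norm at most $C(N+d)$ except with probability $2e^{-d}$.

## 3 Theoretical analysis of the consistent set

### 3.1 Radius and width

The first lemma is an MI analogue of the $d/n$ rate for supervised halfspaces (Long 1995).

**Lemma 1** *There is a constant $K$ such that, for $Kd/n\le\rho\le1$, the following holds with probability at least $1-e^{-n\rho/K}$. Every nonzero affine $f$ with $Y_i\max_jf(x_{ij})\ge0$ for all $i\le n/2$ equals $\alpha h_z$ with $\alpha>0$ and $\|z\|<\rho$. If these quantities are all at least $1$, then $\alpha>1/\rho$.*

*Proof* Consider three families among these bags:

- $F_-$, with top height in $(-\rho,0)$;
- $F_+$, with top height in $(0,\rho)$;
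- $F_0$, with all heights positive.

Each has at least $cn\rho$ members except with probability $e^{-cn\rho}$.

If $\|z\|=1$ and $\beta\le0$, then $\Pr(\ell_a(z)\le-1)\ge\Pr(N(0,1)\le-1)$. The sets $\{(a_1,\dots,a_m):\ell_{a_j}(z)\le-1\text{ for all }j\}$ therefore have probability at least $c$. They have VC dimension $O(d)$, since they induce at most $(eNm/d)^d$ patterns on $N\ge d$ tuples. By the $\varepsilon$-net theorem (Blumer et al. 1989), $N\ge Cd$ independent tuples hit all these sets except with probability $e^{-cN}$. The case $\beta\ge0$ is symmetric.

For large $K$, we thus have the following with the stated probability. For every $\|z\|=1$, each family contains a bag with all $\ell_{a_j}(z)\le-1$ if $\beta\le0$, and a bag with all $\ell_{a_j}(z)\ge1$ if $\beta\ge0$.

Write $f=\alpha t+\ell_a(z)$. If $z=0$, a negative bag forces $\alpha>0$. Otherwise rescale so that $\|z\|=1$, and suppose $\alpha\le1/\rho$. If $\beta\ge0$, then $f$ is positive on the top of a bag in $F_-$. If $\beta\le0$, then $f$ is negative on a whole bag of $F_+$ when $\alpha\ge0$, and of $F_0$ when $\alpha<0$. Each case is a contradiction, proving the first claim.

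Finally, every $h_z$ either exceeds $-\rho$ on the top of a bag in $F_-$, or is below $\rho$ on a whole bag in $F_+$. This proves the second claim. □

**Lemma 2** *Let $O_n=\{(u,0):|\langle a_{ij},u\rangle|<|t_{ij}|\text{ for all }i\le n,\ j\le m\}$, a subset of $D_n$. With probability at least $1-e^{-d}$, we have $\omega(O_n)\ge cd^{3/2}/n$.*

*Proof* View $O_n$ in $\mathbb R^{d-1}$. Let $\gamma=N(0,\sigma^2I_{d-1})$ with $\sigma=\sqrt d/n$, and let $\psi(y)=\Pr(|N(0,1)|<y)$. By Šidák (1967), the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\int_0^\infty(\psi^{-1/2}-1)<\infty$,
$$\mathbb E\,\gamma(O_n)^{-1/2}\le\Big[\mathbb E\,\psi\big(|t|/(\sigma|a|)\big)^{-1/2}\Big]^{nm}\le(1+C\sigma\sqrt d)^{nm}\le e^{Cd}.$$
By Markov's inequality, $\mathrm{vol}(O_n)\ge(2\pi\sigma^2)^{(d-1)/2}e^{-Cd}$ with the stated probability. Urysohn's inequality (Schneider 2014) states that
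$$\omega(O_n)\ge\mathbb E|g|\,\big(\mathrm{vol}(O_n)/\mathrm{vol}(B)\big)^{1/(d-1)},$$
where $B$ is the unit ball. The right side is at least $c\sigma d$. □

From Sect. 4 on, unless another radius is specified, we set
$$\rho=Kd/n,\qquad W=c_0\rho\sqrt d,\qquad\Lambda=d^{5/2}/n.$$
Here $c_0\le1$ is a constant such that $\omega(O_{3n})\ge W$ with probability at least $1-e^{-d}$. Deleting bags only increases this width. For $n\ge d^2$, we have $\rho\sqrt d\to0$.

### 3.2 Caps

Our extra components will be small caps of the consistent set. We control caps by perturbing a Gaussian objective, a device familiar from the study of near-maximizers of Gaussian fields (Chatterjee 2014; Ding et al. 2015).

**Lemma 3** *Let $A\subseteq\mathrm{Box}(\rho)$ be nonempty.*

*(a) Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, let $y\in\mathbb R^k$ and $\eta>0$, and put*
$$\varphi(z)=\min_i(\ell_{g_i}(z)-y_i),\qquad Q=\{z\in A:\varphi(z)\ge\sup_A\varphi-\eta\}.$$
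*Then $\mathbb E\,\omega(Q)\le(2\eta\rho\sqrt{kd})^{1/2}$.*

*(b) Suppose $\omega(A)\le6\rho$, and $\langle e,u\rangle\ge c_1\rho$ on $A$ for a unit vector $e$ and some $c_1>0$. Then a standard Gaussian $a$ satisfies $\sup_A\ell_a<-\rho$ with probability at least a positive constant depending only on $c_1$.*

*Proof* (a) Replace every $g_i$ by $g_i+\theta a$, for one independent Gaussian $a$. The expectation of $\sup_A\varphi$ increases by at least $\theta\,\mathbb E\omega(Q)-\eta$. Comparing covariances, the new tuple has the law of $(g_i+\kappa\bar g)_i$, where
$$\bar g=k^{-1/2}\sum_ig_i,\qquad\kappa=\sqrt{\theta^2+1/k}-1/\sqrt k\le\theta^2\sqrt k/2.$$
The increase is therefore at most $\kappa\rho\sqrt d$. Optimizing over $\theta>0$ gives the bound.

(b) Write $a=Ze+a'$ with $a'\perp e$, and fix $(u_0,\beta_0)\in A$. The variable $\sup_A\langle a',u-u_0\rangle$ is nonnegative, with mean at most $6\rho$. With probability at least $1/4$, it is at most $24\rho$ and $\langle a',u_0\rangle\le0$. If independently $Z\le-27/c_1$, then $\ell_a\le-2\rho$ on $A$. □

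### 3.3 Changes of witness

A *swap* among $N$ bags is a nonempty set $S\subseteq[N]$ with an index $j_i\in[m]$ for each $i\in S$. Suppose each swap is assigned a point $\zeta$ that is a measurable function of only the bags outside $S$ and the instances $x_{ij_i}$, $i\in S$. Call the swap *locked* if $\zeta\in\mathrm{Box}(\rho)$ and, for every $i\in S$:

- bag $i$ is positive and $x_{ij_i}$ is not its top;
- $h_\zeta(x_{ij_i})\ge0$, while $h_\zeta\le\rho$ on the top.

**Lemma 4** *The probability that some swap is locked is at most $CN\rho^2\sqrt d$.*

*Proof* Fix a swap, condition on the data determining $\zeta=(u,\beta)$, and suppose $\zeta\in\mathrm{Box}(\rho)$. For $i\in S$, write $t'$ and $a'$ for the coordinates of $x_{ij_i}$, and $t'_+=\max\{t',0\}$.

Locking requires $t'\ge-\rho(|a'|+1)$. It also requires another instance of the bag to satisfy $t'_+\le t\le2\rho+|\langle a,u\rangle|$. The latter events are conditionally independent over $i$, and each has probability at most $C\rho e^{-t'_+/\rho}$. These bounds do not involve $\zeta$. Integrating over each $(t',a')$ shows that the swap is locked with probability at most $(C\rho^2\sqrt d)^{|S|}$.

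There are $\binom Nkm^k$ swaps of size $k$. The expected number of locked swaps is thus at most $\exp(CN\rho^2\sqrt d)-1$, which implies the claim. □

## 4 When can all three properties be satisfied?

Intuitively, a consistent hyperplane chosen without looking at an instance changes its score by about $\rho$. One chosen for the purpose changes it by about $\rho\sqrt d$. Nonconvexity needs a bag with two instances whose signs can be changed on purpose, and there are about $n(\rho\sqrt d)^2\asymp d^3/n$ such bags. Disconnection needs more: when a new witness is made positive on purpose, the old one must turn negative by chance. This happens for about $n\cdot\rho\sqrt d\cdot\rho\asymp d^{5/2}/n$ bags.

### 4.1 Affine maps

**Theorem 1** *Let $n\ge d^2$.*

*(i) With probability at least $1-Cd^3/n-Ce^{-d}$, the set $\mathcal C_l$ is convex for every $l\ge n$. Indeed, it is the feasible region of a supervised hard-margin SVM with one witness from each positive bag.*

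*(ii) If $n=o(d^3)$, then w.h.p. $\mathcal C_n$ is not convex.*

*Proof* (i) For $s\ge0$, put
$$n_s=2^sn,\qquad\rho_s=2^{s/4}Kd/n_s.\tag{1}$$
Lemma 1 holds for all pairs $(n_s,\rho_s)$ except with probability $Ce^{-d}$. Call an instance *undecided* at scale $s$ if $|t|\le\rho_s(|a|+2)$. The probability that one of the first $2n_s$ bags has two undecided instances is at most $Cn_s\rho_s^2d\le C2^{-s/2}d^3/n$. We sum over $s$ and exclude these events.

Let $n_s\le l\le2n_s$. Every hyperplane in $\mathcal C_l$ exceeds $1$ on decided instances of positive height, and is negative on decided instances of negative height. In each positive bag, choose a decided instance of positive height if there is one, and otherwise the unique undecided instance. These witnesses work for all of $\mathcal C_l$.

(ii) Since $nW^2\to\infty$, w.h.p. some bag with index in $(n/2,n]$ has heights
$$t_1\in(0,W/16),\qquad t_2\in(-W/2,-W/4),\qquad t_j<-1\quad(j\ge3).$$
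Take the first such bag, and let $D^-$ be the region defined by the other $n-1$ bags. W.h.p. $D^-\subseteq\mathrm{Box}(\rho)$ and $\omega(D^-)\ge W$.

The Gaussian vectors $g_\pm=(a_2\pm a_1)/\sqrt2$ are independent of each other and of $D^-$. By concentration, w.h.p. we can use $g_-$ and $D^-$ alone to choose $z\in D^-$ with $H:=\langle g_-,u\rangle/\sqrt2\ge0.6W$. W.h.p. $\langle g_+,u\rangle=o(W)$, so
$$\ell_{a_2}(z)=H+o(W),\qquad\ell_{a_1}(z)=-H+o(W).$$
Thus $0$ and $z$ both lie in $D_n$. At the point $(W/(8H))z$ between them, w.h.p. all instances of the chosen positive bag score negatively. □

### 4.2 Continuous maps

**Theorem 2** *Let $n\ge d^2$. The probability that $\mathcal C_l$ is disconnected for some $l\ge n$ is at most $Cd^{5/2}/n+Ce^{-d}$. If $n=o(d^{5/2})$, this probability tends to $1$.*

*Proof* **Upper bound.** Use the scales (1), and fix $s$. For a swap among $2n_s$ bags and $0\le l\le2n_s$, let $P_l$ be the open convex set on which $h_z$ is:

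- positive on $x_{ij_i}$ for $i\in S$;
- positive on the tops of the positive bags in $[l]\setminus S$;
- negative on the negative bags in $[l]\setminus S$.

These sets decrease with $l$, and $P_0\neq\emptyset$. Let $\zeta$ be the first rational point, in a fixed enumeration, of the last nonempty one.

Suppose $D_l$ has a component $E$ not containing $0$, where $n_s\le l\le2n_s$. Choose $z\in E$ to minimize the size of the set $S$ of positive bags in $[l]$ on whose tops $h_z\le0$. Then $S\ne\emptyset$, since otherwise the segment from $z$ to $0$ lies in $D_l$. For $i\in S$, choose $j_i$ with $h_z(x_{ij_i})>0$.

For this swap, $z\in P_l\subseteq D_l$, and hence $\zeta\in P_l\subseteq E$. By minimality, $h_\zeta\le0$ on every top in $S$. On the event of Lemma 1, the swap is therefore locked at radius $\rho_s$. Lemma 4 bounds the probability of this by $C2^{-s/2}\Lambda$, and we sum over $s$.

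**Lower bound.** Let $d^2\le n\le d^{5/2}$. Call the first $n$ bags *good* if Lemma 1 holds and the conditional probability of $\omega(O_{3n})<W$ is at most $e^{-d/2}$. They are good w.h.p. We condition on good bags and claim that, with probability at least $c$, some $D_l$ with $2n\le l<3n$ is disconnected.

Call a bag *special* if $t_1\in(0,\rho)$, $t_2\in(-3\rho\sqrt d,0)$, and its other heights are negative. This has probability $p\asymp\rho^2\sqrt d$. The *candidates* are bags $n+1,\dots,n+M$, where $M=\min\{n,\lfloor1/(2p)\rfloor\}$. Since $\Lambda\ge1$, we have $Mp\ge c$.

Fix a candidate $i$, and let $D_l^-$ be the region defined by the first $l$ bags other than $i$. Put
$$g=a_{i2},\quad\eta=\rho/\sqrt d,\quad H_l=\sup_{D_l^-}\ell_g,\quad Q_l=\{z\in D_l^-:\ell_g(z)\ge H_l-\eta\}.$$
Let $A_{il}$ be the intersection of three events.

1. No other candidate is special, $|g|\le2\sqrt d$, $H_l\ge W/2$, and $\omega(Q_l)\le6\rho$.
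2. Bag $l+1$ is positive, but all its instances score negatively throughout $Q_l$.
3. Bag $i$ is special, $-t_{i2}\in(H_l-\eta,H_l)$, and its other instances score negatively throughout $Q_l$.

By concentration, Lemma 3(a), and Markov's inequality, event 1 has probability at least $1/4$. It is determined by $g$ and the first $l$ bags other than $i$. On it, Lemma 3(b) applies to $Q_l$ with $e=g/|g|$. Thus a fresh instance of height below $\rho$ scores negatively throughout $Q_l$ with probability at least $c$. Events 2 and 3 are conditionally independent, with probabilities at least $c\rho$ and $c\rho\eta$. Hence $\Pr(A_{il})\ge c\rho^2\eta$.

On $A_{il}$, the set $D_l$ is the union of the open sets
$$\{z\in D_l^-:h_z(x_{i2})>0\}\quad\text{and}\quad\{z\in D_l^-:\max_{j\ne2}h_z(x_{ij})>0\}.$$
The first is a nonempty subset of $Q_l$. The second contains $0$ and misses $Q_l$. So $D_l$ is disconnected.

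The events $A_{il}$ are disjoint for different $i$ by construction. They are also disjoint for different $l$, because $A_{il}$ forces $H_{l+1}\le H_l-\eta<-t_{i2}$. Their union has probability at least $cMn\rho^2\eta\ge cMp\ge c$, proving the claim.

If $n=o(d^{5/2})$, apply the claim successively at $n,3n,\dots,3^{J-1}n$, for any fixed $J$. Each trial is decided by the bags on which the next one conditions. All trials fail with probability at most $(1-c)^J+o(1)$. Let $J\to\infty$. □

### 4.3 A prescribed number of bags

The proof above finds a cap just before it vanishes, so the disconnection it produces could be brief. We next show that the exponent $5/2$ persists when the sample size is fixed in advance. Changing several witnesses at once gives so many caps that one is almost always about to vanish.

**Theorem 3** *Fix $0<\varepsilon<1/4$. If $d^{2+\varepsilon}\le n\le d^{5/2-\varepsilon}$, then w.h.p. $\mathcal C_n$ is disconnected.*

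*Proof* Put $k=\lceil8/\varepsilon\rceil$, $\eta=\rho d^{-7}$, and $R=4\rho\sqrt d$. Constants may now depend on $k$.

List the top first in every bag, keeping the other instances in their original order. Let $\mathcal G$ record the labels, the negative bags, and the tops of the positive bags. Given $\mathcal G$, the remaining instances are independent. Their vectors $a$ are standard Gaussian, and their heights have density at most $C$ everywhere and at least $c$ on $[-1,0]$.

Let $I=\{i\in(n/2,n]:0<t_{i1}<\rho\}$. For $V\subseteq I$, let $P_V$ be the polyhedron on which $h_z\le0$ on all negative bags and $h_z(x_{i1})\ge0$ for all positive bags $i\notin V$. W.h.p. $|I|\asymp d$, and every $P_V$ lies in $\mathrm{Box}(\rho)$ and has width at least $W$. These properties depend only on $\mathcal G$.

For $\varphi$ as in Lemma 3(a), write $v(V)$ for its maximum on $P_V$, $z_V=(u_V,\beta_V)$ for the maximizer, and $Q_V$ for the cap of depth $\eta$. Maximizing $\varphi$ is a linear program. Below, its primal and dual solutions are almost surely unique: any $d$ of the vectors $(a_{ij},1)$ and $(g_i,1)$ in the program are linearly independent, and the heights have a density.

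**Step 1: a test objective.** Independently of the data, draw Gaussian $g_1,\dots,g_k$, set $y_1=0$, and draw $y_2,\dots,y_k$ uniformly from $[0,\delta W]$. Here $\delta>0$ is a small constant. For each $V\subseteq I$, the following hold with conditional probability $1-o(1)$, uniformly in $V$:

- (P1) $\eta\le v(V)\le3\rho\sqrt d$ and $|u_V|\ge c\rho$.
- (P2) Raising any one $y_i$ by $2k\eta$ lowers $v(V)$ by at least $\eta$.
- (P3) $Q_V$ has Euclidean diameter at most $\rho d^{-2}$.

For a probability vector $q\in\mathbb R^k$, put $H(q)=\max_{P_V}\sum_iq_i\ell_{g_i}$. Concentration gives $H(q)=\omega(P_V)|q|+o(W)$ w.h.p. This is uniform in $q$, since w.h.p. all $|g_i|\le2\sqrt d$, making $H$ a $CW$-Lipschitz function on a simplex of fixed dimension.

By the minimax theorem, $v(V)=\min_q(H(q)-\langle q,y\rangle)$. Comparison with the uniform vector shows that a minimizer has $|q|\le k^{-1/2}+2\delta$. Since $|q|^2=1/k+\sum_i(q_i-1/k)^2$, for small $\delta$ all its entries are at least $1/(2k)$. This gives (P2). The bounds
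$$W/\sqrt k-2\delta W\le v(V)\le\ell_{g_1}(z_V)$$
give (P1).

By Lemma 3(a), $\mathbb E\,\omega(Q_V)\le C\rho d^{-13/4}$. Two points whose $u$-coordinates are at distance $\Delta$ have width $\Delta/\sqrt{2\pi}$. So w.h.p. $u$ varies by at most $\rho d^{-3}$ on $Q_V$. Then $\beta$ varies by at most $\eta+2\rho d^{-5/2}$, which gives (P3).

**Step 2: turning the old witnesses negative.** For $|V|=k$, consider also:

- (P4) $h_{z_V}(x_{i1})\le-\rho/d$ for all $i\in V$.

Let $\pi(V)$ be the probability of (P1)–(P4) given $\mathcal G$, and let $F$ be its average over the $k$-subsets of $I$. We claim that for each $\tau>0$ there is $c_\tau>0$ with $\Pr(F\ge c_\tau)\ge1-\tau$ for large $d$.

Choose a uniformly random $L$-subset $U\subseteq I$, where $L$ is a large constant. The point $z_U$ does not depend on the vectors $a_{i1}$, $i\in U$. When $z_U\in\mathrm{Box}(\rho)$ and $|u_U|\ge c\rho$, these $L$ tops score negatively at $z_U$ independently, each with probability at least $c$. For large $L$, at least $k$ do so with probability at least $1-\tau/4$.

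In that case, let $V$ maximize $v(V)$ among the $k$-subsets of $U$. We show that all tops in $V$ score negatively at $z_V$, adapting an idea from linear programming with violated constraints (Matoušek 1995). Otherwise some $V'=V\setminus\{i\}$ has $v(V')=v(V)$. By maximality, $v(V'\cup\{j\})=v(V')$ for every $j\in U\setminus V'$. The unique dual solution for $V'$ thus gives multiplier zero to every such constraint $j$. Deleting them all leaves the optimum unchanged, so $z_U=z_{V'}$. But at most $k-1$ tops score negatively at $z_{V'}$, a contradiction.

For each fixed $k$-subset $V\subseteq U$ and $i\in V$, the point $z_V$ is independent of $a_{i1}$. The probability that $|u_V|\ge c\rho$ and $|h_{z_V}(x_{i1})|<\rho/d$ is therefore $O(1/d)$.

Combining these facts with Step 1, some $k$-subset of $U$ satisfies (P1)–(P4) with probability at least $1-\tau/2$. Given $\mathcal G$, the probability of this event is at most $\binom LkF$. Markov's inequality gives $\binom LkF\ge1/2$ with probability at least $1-\tau$, as claimed.

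**Step 3: many caps are nearly empty.** Condition on $\mathcal G$ with $F\ge c_\tau$. For each $k$-subset $V\subseteq I$, now use the actual data $(g_i,y_i)=(a_{i2},-t_{i2})$, $i\in V$. Then $\varphi(z)=\min_{i\in V}h_z(x_{i2})$. Let $A_V$ be the event that $y\in[0,R]^k$, $0<v(V)\le\eta$, and (P2)–(P4) hold. Let $X$ count the events $A_V$ that occur.

Adding $s$ to every $y_i$ lowers $v(V)$ by $s$ and preserves (P2)–(P4). A test objective satisfying (P1)–(P4) therefore lands in $A_V$ for an interval of shifts of length $\eta$. This change of variables has Jacobian $1$, so $\Pr(A_V)\ge cR^{k-1}\eta\,\pi(V)$. Since $dR\asymp\Lambda\ge d^\varepsilon$,
$$\mathbb EX\ge cF\Lambda^k\eta/R\ge cF\sqrt d.$$

Disjoint sets give independent events. For distinct overlapping $V,V'$, pick $i\in V\setminus V'$ and $i'\in V'\setminus V$. With all other variables fixed, (P2) and monotonicity of $v$ confine each of $y_i,y_{i'}$ to an interval of length $2k\eta$. Hence $\Pr(A_V\cap A_{V'})\le CR^{|V\cup V'|-2}\eta^2$, and
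$$\operatorname{Var}X\le\mathbb EX+C\Lambda^{2k-1}(\eta/R)^2=o\big((\mathbb EX)^2\big).$$
Thus $X\ge\mathbb EX/2$ w.h.p.

**Step 4: no other witness gives a way out.** Suppose $A_V$ holds. Let $T\supseteq V$ be the set of positive bags with $h_{z_V}(x_{i1})\le\rho$. Call $V$ *sealed* if every non-top instance in these bags, other than the $x_{i2}$ with $i\in V$, scores at most $-\rho$ at $z_V$. Given $\mathcal G$ and those $k$ instances,
$$\Pr(V\text{ is not sealed})\le C\sum_{i\in T}(t_{i1}+\rho),\tag{2}$$
because an offending instance has height between $-2\rho-|\langle a,u_V\rangle|$ and $t_{i1}$.

W.h.p. $\mathcal G$ has the following further properties. Every top has $|a_{i1}|\le2\sqrt d$. For each $0\le s\le\log_2d$, at most $C2^sd$ positive bags have $t_{i1}\le2^{s+1}\rho$, and their vectors $a_{i1}$ form a matrix of squared operator norm at most $C2^sd$.

A bag in $T$ has $t_{i1}\le2\rho+|\langle a_{i1},u_V\rangle|\le3\rho\sqrt d$. If $2^s\rho<t_{i1}\le2^{s+1}\rho$ with $s\ge2$, then $|\langle a_{i1},u_V\rangle|\ge2^{s-1}\rho$. The operator norm bound allows at most $C2^{-s}d$ such bags. Each of these ranges, and the range $t_{i1}\le4\rho$, contributes at most $C\rho d$ to (2). So (2) is at most $Cd^2(\log d)/n=o(1)$.

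The expected number of unsealed sets counted by $X$ is therefore $o(\mathbb EX)$. By Step 3, w.h.p. some sealed $V$ satisfies $A_V$. W.h.p. all instances also have $|a|\le2\sqrt d$.

Let $B$ be the closed ball of radius $2\rho d^{-2}$ about this $z_V$. On $B$, every score differs from its value at $z_V$ by less than $\rho/d$. Consider a point of $D_n\cap B$. Its witness must be $x_{i2}$ for $i\in V$, and the top for $i\in T\setminus V$. The tops of the remaining positive bags score positively. Therefore
$$D_n\cap B\subseteq\{z\in P_V:\varphi(z)>0\}\subseteq Q_V.$$
By (P3), $D_n$ misses the boundary of $B$. It meets $B$, since $(1-\lambda)z_V\in D_n$ for small $\lambda>0$. Finally, $0\in D_n$ lies outside $B$, because $\varphi(0)\le0$. So $D_n$ is disconnected with probability at least $1-\tau-o(1)$, and $\tau$ was arbitrary. □

## 5 Local optima of MI-SVM

Hard-margin MI-SVM minimizes $|w|$ over $\mathcal C_n$. The usual heuristic (Andrews et al. 2003) selects a highest-scoring instance in each positive bag, trains a supervised SVM on these witnesses and the negative bags, and repeats. Call a consistent hyperplane *stationary* if it is a fixed point of this step, for some way of breaking ties. Every local minimizer is stationary. The *oracle SVM* uses the true tops as witnesses.

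**Theorem 4** *Let $n\ge d^2$.*

*(i) With probability at least $1-Cd^{5/2}/n-e^{-d}$, the oracle SVM is the only stationary hyperplane.*

*(ii) With probability at least $c\min\{1,d^{5/2}/n\}$, hard-margin MI-SVM has at least two local minimizers.*

*Proof* (i) On the event of Lemma 1, both labels occur. Feasible supervised SVMs then have unique solutions, and MI-SVM has a global minimizer.

For a swap, train a supervised SVM using $x_{ij_i}$ as a positive example for each $i\in S$, and the oracle's examples for the bags outside $S$. Write its solution as $\alpha h_\zeta$, taking $\zeta=0$ if there is no unique solution of this form.

Let $f$ be stationary. Let $S$ consist of the positive bags whose witness is not the top and whose top has $f\le1$. In any other bag whose witness is not the top, both instances have $f>1$. Replacing that witness by the top therefore preserves the optimality of $f$. If $S=\emptyset$, then $f$ is the oracle SVM. Otherwise $f=\alpha h_\zeta$ for the resulting swap, with $\alpha>1/\rho$, so the swap is locked. Lemma 4 completes the proof.

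(ii) Now call a bag special if $t_1\in(0,\rho)$, $t_2\in(-W/2,-W/4)$, and its other heights are negative. This has probability $p\asymp\rho^2\sqrt d$. With probability at least $c\min\{1,\Lambda\}$, exactly one of the last $\min\{\lfloor n/2\rfloor,\lfloor1/(2p)\rfloor\}$ bags is special. Condition on this event and on which bag it is. The other bags are then conditioned on an event of probability at least $1/2$, so w.h.p. they still satisfy Lemmas 1 and 2.

Write $\mathcal C_n=\mathcal C'\cup\mathcal C''$, where $\mathcal C'$ uses $x_2$ as the witness of the special bag and $\mathcal C''$ uses any of its other instances. Both sets are closed. The second contains a multiple of the target, and the first is nonempty w.h.p. by concentration. Let $\alpha'h_{z'}$ and $\alpha''h_{z''}$ minimize $|w|$ on them.

The point $z''\in\mathrm{Box}(\rho)$ is independent of $a_2$, so w.h.p. $h_{z''}(x_2)<0$. Since $h_{z'}(x_2)>0$, w.h.p. $|u'|\ge c\rho$. As $z'$ is independent of the $a_j$ with $j\ne2$, with probability at least $c$ all these instances score negatively at $z'$. Each minimizer then lies outside the other closed set, so they are distinct local minimizers on $\mathcal C_n$. □

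At a consistent hyperplane that is not stationary, the heuristic strictly decreases $|w|$, and there are finitely many choices of witnesses. Thus, when $n/d^{5/2}\to\infty$, w.h.p. it reaches the global optimum from every consistent starting point. This includes the range $n=o(d^3)$, where the feasible region is still nonconvex.

## 6 Conclusion

For noiseless Gaussian bags of fixed size, the tradeoff between soundness, completeness, and convexity disappears in two stages. A program with all three properties exists permanently after order $d^{5/2}$ bags, and an ordinary SVM with suitable fixed witnesses suffices after order $d^3$. Both thresholds lie far beyond the sample size needed for accurate prediction. The extra components are all within $O(d/n)$ of the target, so they obstruct exact convex formulations without harming generalization.

We have not located the transition at a prescribed sample size more precisely than between $d^{5/2-\varepsilon}$ and order $d^{5/2}$. We have also not treated fewer than $d^2$ bags, or tracked the dependence on bag size. Dependent instances within bags and nonlinear kernels are natural next cases.
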